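# Optimal Convergence Rates for Surrogate-Guided Adaptive Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast an importance sampling proposal can approach the zero-variance density of a failure event when the expensive limit state function is evaluated only at draws from that proposal. Renganathan and Booth showed that their KDE-AIS proposal converges in total variation, provided that its Gaussian process surrogate converges and that exploration never stops. For Matérn surrogates we remove both provisos and find the rate. Suppose the limit state has smoothness $s>1$ on the $d$-dimensional cube and satisfies a level set condition. Then the error after $n$ evaluations is $O(n^{-s/(d+s-1)})$. It improves to $O(n^{-s/(d+(s-2)_+)})$ if the failure boundary avoids the faces of the cube, and to $O(n^{-s/d})$ if the gradient also does not vanish on that boundary. These bounds hold, without logarithmic factors, whenever the exponent is below one. A local Gaussian process attains them over Hölder classes, where we prove that no single-stage method does better. We also determine the optimal trade-off between the accuracy of the proposal and that of the failure probability estimate. At one end of this trade-off, an unbiased estimator has root mean squared error $O(n^{-1/2-s/(d-1)})$, which is optimal among all randomized algorithms.

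## 1 Introduction

Let $\mathcal X=[0,1]^d$ with $d\ge2$, let $p$ be a known density on $\mathcal X$, and let $g$ be a limit state function that is available only through an expensive oracle. Given a threshold $t$, the failure set, the failure probability and the zero-variance importance sampling (IS) density are
$$F=\{x\in\mathcal X:g(x)>t\},\qquad P_F=\int_Fp,\qquad q^\star=\frac{p\,\mathbf 1_F}{P_F}.$$
A *single-stage* method draws each oracle input from its current approximation $q_n$ of $q^\star$. The same evaluations then train a surrogate for $g$ and estimate $P_F$.

Renganathan and Booth [1] introduced such a method, KDE-AIS. A Gaussian process (GP) supplies a probability of failure $\pi_n(x)$, a weighted kernel density estimate (KDE) approximates the density proportional to $p\pi_n^\alpha$, and a fraction $\eta_n$ of the draws comes from $p$. Their Theorem 1 states that $q_n\to q^\star$ in total variation. It assumes that $\|\pi_n-\mathbf 1_F\|_{L^1(p)}\to0$, that $\eta_n$ dominates this error, and that $\sum_n\eta_n=\infty$.

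Three questions remain. First, the surrogate is trained on the algorithm's own draws, so its convergence needs proof. Second, the theorem gives no rate in the number of oracle calls, and total variation alone does not control the IS variance. Third, a proposal close to $q^\star$ rarely samples outside $F$, which should limit how quickly any single-stage method can learn. We answer all three.

### 1.1 Related work

The density proportional to $p\pi_n$ is due to Dubourg, Sudret and Deheeger [2], and Dalbey and Swiler [3] sample from GP-based proposals sequentially. Steinberg et al. [4] prove convergence rates for a related scheme on discrete design spaces. For surrogate-driven cross-entropy methods, Gao and Karniadakis [5] bound a single proposal update in terms of the surrogate error and leave the multi-step analysis open.

On the density estimation side, kernel proposals and their mixtures with a safe density are analyzed by Zhang [6] and by Delyon and Portier [7]. Those rates concern smooth targets, whereas $q^\star$ is discontinuous. Beh and Morio [8] treat rare events, but their theory concerns a given proposal and excludes the learning step. Achddou et al. [9] give nearly matching minimax bounds for adaptive rejection sampling from Hölder densities that are bounded away from zero.

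When the design is unconstrained, consistency of GP strategies is proved in [10], and the query complexity of level set approximation is studied in [11]. The closest rate for $P_F$ that we know is due to Bernard, Cohen, Guyader and Malrieu [12]. For Lipschitz $g$ satisfying the level set condition used below, they enclose $P_F$ in an interval of length $O(n^{-1/(d-1)})$, which is optimal for deterministic methods.

Several of our tools are borrowed. Bull [13] used the bound $|g-\mu_n|\le B\sigma_n$, with $B$ unknown, to analyze expected improvement. Our local surrogate is an idealized form of that of Gramacy and Apley [14], and Lemma 1 uses a Whitney-type extension. The symmetry argument in Lemma 2 is modeled on the sampling lemma of Gärtner and Welzl [15]. The lower bounds use Assouad's method [16], with bumps of the kind familiar from classification under margin conditions [17].

### 1.2 Contributions

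1. We prove that the surrogate and the KDE-AIS proposal converge, even when $\eta_n\equiv0$, and we give rates in total variation. When the KDE step is replaced by direct sampling, the rates also hold in $\chi^2$ divergence (Theorem 1).
2. We prove matching lower bounds for all single-stage methods (Theorem 2). The optimal exponent takes three forms, depending on the geometry of the limit state.
3. We give a variant that explores near the estimated failure boundary and attains the whole optimal trade-off between proposal error and estimation error (Theorem 3). For $g$ of smoothness $s>1$, it improves the rate $n^{-1/(d-1)}$ of [12] to $n^{-1/2-s/(d-1)}$ in root mean square.

Section 2 gives background, Section 3 specifies the samplers, Section 4 states the results, and Section 5 concludes. All proofs are in the appendix.

## 2 Background

### 2.1 Gaussian process surrogates

Fix a noninteger $s>1$ and put $\ell=\lfloor s\rfloor$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $\ell$, and let $D=\dim\mathcal P$. The norm $\|f\|_{C^s}$ is the largest of the sup norms on $\mathbb R^d$ of the derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder seminorms of those of order $\ell$.

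We use a centered GP with Matérn covariance of smoothness $s$ and fixed hyperparameters. Let $\mu_S$ and $\sigma_S$ be its posterior mean and standard deviation given noiseless observations on a finite set $S$. We need the following standard facts [18, 19]. The reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space $H^{s+d/2}(\mathbb R^d)$ with an equivalent norm, so Sobolev embedding gives $\|f\|_{C^s}\le C\|f\|_{\mathcal H}$. Moreover,
$$\sigma_S(x)=\sup\{|f(x)|:\|f\|_{\mathcal H}\le1,\ f|_S=0\},\qquad |f(x)-\mu_S(x)|\le\|f\|_{\mathcal H}\,\sigma_S(x),\tag{1}$$
where the inequality holds for every $f\in\mathcal H$ that agrees with the observations on $S$.

### 2.2 Adaptive importance sampling

A *single-stage scheme* chooses, for each $n\ge0$, a probability measure $q_n$ on $\mathbb R^d$ from its past observations and internal randomness. It then draws $x_{n+1}\sim q_n$ and observes $g(x_{n+1})$ if $x_{n+1}\in\mathcal X$. Point masses are allowed, so every randomized adaptive algorithm has this form. The restriction arises when $q_n$ is also required to approach $q^\star$.

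We measure proposals by
$$\|q-q^\star\|_{\rm TV}=\sup_A|q(A)-q^\star(A)|,\qquad \chi^2(q^\star\|q)=\int_F\frac{(q^\star)^2}{q}-1 .$$
If $q>0$ on $F$, one IS term $\mathbf 1_Fp/q$ has mean $P_F$ and variance $P_F^2\,\chi^2(q^\star\|q)$. Cost is counted in oracle calls, so integrals involving only $p$ and the surrogate are treated as known.

## 3 KDE-AIS and its variants

### 3.1 Surrogate and proposal density

Let $E_n$ consist of a fixed, possibly empty, seed design in $\mathcal X$ and those of $x_1,\dots,x_n$ that lie in $\mathcal X$. We allow two surrogates.

- The *full* GP, used in [1], has $(\mu_n,\sigma_n)=(\mu_{E_n},\sigma_{E_n})$.
- The *local* GP has $(\mu_n(x),\sigma_n(x))=(\mu_S(x),\sigma_S(x))$, where $S$ minimizes $\sigma_S(x)$ among subsets of $E_n$ with at most $n_{\rm loc}$ points. Here $n_{\rm loc}\ge D$ is fixed, and ties are broken by a fixed ordering.

Fix $\alpha\in(0,1]$, let $\Phi$ be the standard normal distribution function, and put
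$$\pi_n=\Phi\Big(\frac{\mu_n-t}{\sigma_n}\Big),\qquad q_n^\dagger\propto p\,\pi_n^\alpha .$$
On $E_n$, which is exactly where $\sigma_n$ vanishes, we set $\pi_n=\mathbf 1_F$.

At iteration $n$, draw fresh pilot points $u_1,\dots,u_{m_n}$ independently from $p$. With $\varphi_h$ the Gaussian kernel of bandwidth $h$, the KDE-AIS proposal is
$$q_n=(1-\eta_n)\widehat q_n+\eta_np,\qquad \widehat q_n(x)=\frac{\sum_l\pi_n(u_l)^\alpha\varphi_{h_n}(x-u_l)}{\sum_l\pi_n(u_l)^\alpha}.\tag{2}$$

We also allow *direct sampling*, which takes $\widehat q_n=q_n^\dagger$. It is carried out by accepting a draw $u\sim p$ with probability $\pi_n(u)^\alpha$, and this needs no oracle calls. For direct sampling, both $h_n$ and $(m_nh_n^d)^{-1/2}$ are to be read as zero.

### 3.2 Failure probability estimates

Let $\mathcal I_n=\{\lfloor n/2\rfloor,\dots,n-1\}$ and $\widehat F_i=\{x\in\mathcal X:\mu_i(x)>t\}$. Define
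$$\widehat P_n^{\rm IS}=\frac1{|\mathcal I_n|}\sum_{i\in\mathcal I_n}\frac{\mathbf 1_Fp}{q_i}(x_{i+1}),\qquad
\widehat P_n^{\rm MF}=\frac1{|\mathcal I_n|}\sum_{i\in\mathcal I_n}\Big[\int_{\widehat F_i}p+\frac{(\mathbf 1_F-\mathbf 1_{\widehat F_i})p}{q_i}(x_{i+1})\Big].$$
The second estimator adapts the multifidelity estimator of [1]. Each term uses the proposal and the surrogate that were available before its draw. All our proposals are positive almost everywhere on $\mathcal X$, so each term has conditional mean $P_F$. Both estimators are therefore unbiased averages of uncorrelated terms.

### 3.3 Exploring near the failure boundary

For $\gamma\ge0$, the *boundary variant* uses
$$q_n=(1-\eta_n)q_n^\dagger+\eta_nq_n^\partial,\qquad q_n^\partial\propto p\,\min(\pi_n,1-\pi_n)^\alpha,\qquad \eta_n=\tfrac12(n+1)^{-\gamma}.\tag{3}$$
The quantity $\min(\pi_n,1-\pi_n)$ is the misclassification probability that Echard, Gayton and Lemaire [20] maximize to select design points. Here we sample from it instead.

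## 4 Theoretical properties

**Assumption 1 (Input density).** There are constants with $0<p_-\le p\le p_+$ on $\mathcal X$.

**Assumption 2 (Limit state).** We have $P_F>0$, and $g$ extends to $\mathbb R^d$ with $\|g\|_{C^s}\le L$. If the full GP is used, also $\|g\|_{\mathcal H}\le L$.

**Assumption 3 (Parameters).** In (2), the sequences $m_n$, $\eta_n\in[0,1/2]$ and $h_n\le1$ are deterministic, and $h_n$ is nonincreasing.

None of the algorithms needs to know $L$. Among the functions with $\|g\|_{C^s}\le L$ and $P_F>0$, we consider three nested classes $\mathcal G_1\supset\mathcal G_2\supset\mathcal G_\infty$.

| Class | Defining conditions | Exponent |
|---|---|---|
| $\mathcal G_1$ | $\operatorname{vol}\{x\in\mathcal X:\lvert g(x)-t\rvert\le u\}\le Lu$ for all $u>0$ | $\rho_1=\dfrac{s}{d+s-1}$ |
| $\mathcal G_2$ | $g\in\mathcal G_1$, and $\lvert g-t\rvert\ge1/L$ on $\partial\mathcal X$ | $\rho_2=\dfrac{s}{d+(s-2)_+}$ |
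| $\mathcal G_\infty$ | $g\in\mathcal G_2$, and $\lvert g-t\rvert+\lVert\nabla g\rVert\ge1/L$ on $\mathcal X$ | $\rho_\infty=\dfrac sd$ |

The first condition is the level set condition of [12]. In all three cases,
$$s-s/\rho_j=\min(j,s)-d.\tag{4}$$
Positive constants $c,C$ may change from line to line. They may depend on $d,s,t,L,p,\alpha,n_{\rm loc}$, the covariance and the exponents in the statement. They never depend on $n$ or on the particular $g$.

**Theorem 1 (Proposal convergence).** *Under Assumptions 1–3, run (2) with either surrogate, and let $R_n=\int|\pi_n-\mathbf 1_F|^\alpha p$.*

*(a) If $\operatorname{vol}\{x\in\mathcal X:g(x)=t\}=0$ and $h_n\to0$, then $R_n\to0$ almost surely. If also $\eta_n\to0$ and $(m_nh_n^d)^{-1/2}\to0$, then $\mathbb E\|q_n-q^\star\|_{\rm TV}\to0$.*

*In (b) and (c), let $g\in\mathcal G_j$ with $j\in\{1,2,\infty\}$, let $0<\rho\le\rho_j$ with $\rho<1$, and let $n\ge1$.*

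*(b) We have $(\mathbb ER_n^2)^{1/2}\le C(n^{-\rho}+h_{\lfloor n/2\rfloor})$. If sampling is direct, or if $p$ is $\beta$-Hölder on $\mathcal X$ with $0<\beta\le1$, then*
$$\mathbb E\|q_n-q^\star\|_{\rm TV}\le\eta_n+\frac C{P_F}\Big(n^{-\rho}+h_{\lfloor n/2\rfloor}^\beta+(m_nh_n^d)^{-1/2}\Big).$$

*(c) With direct sampling,*
$$\mathbb E\chi^2(q^\star\|q_n)\le2\eta_n+C\Big(\frac{n^{-\rho}}{P_F}+\frac{n^{-2\rho}}{P_F^2}\Big).$$
*If moreover $\eta_i\le i^{-\rho}$ for all $i\ge1$, then $\operatorname{Var}\widehat P_n^{\rm IS}\le Cn^{-1-\rho}$ for $n\ge2$.*

*Proof.* See Section A.4. ∎

Since $\|\pi_n-\mathbf 1_F\|_{L^1(p)}\le R_n$, part (a) proves the surrogate accuracy assumption of [1]. Pilot points cost no oracle calls, so $h_n$ and $m_n$ can always be chosen to make the two KDE terms in (b) of order $n^{-\rho}$.

We control the KDE in $L^1$. The sup norm estimate in [1] is derived under the additional hypothesis that the $q_n^\dagger$ are Hölder uniformly in $n$. By the Arzelà–Ascoli theorem, that hypothesis is incompatible with convergence to the discontinuous $q^\star$ when $0<P_F<1$.

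The next result identifies the cost of exploring with $p$ and explains the restriction $\rho<1$.

**Proposition 1 (Limits of KDE-AIS).** *Under Assumptions 1–3, the proposal (2) satisfies $\|q_n-q^\star\|_{\rm TV}\ge\eta_n(1-P_F)$. If $g<t$ somewhere in $\mathcal X$, then $\sum_n\mathbb E\|q_n-q^\star\|_{\rm TV}=\infty$.*

*Proof.* See Section A.5. ∎

Thus a schedule $\eta_n$ that dominates the other errors, as required in [1], itself sets the rate. We now turn to arbitrary methods.

**Theorem 2 (Lower bounds).** *Let Assumption 1 hold, let $L$ be sufficiently large, and let $j\in\{1,2,\infty\}$ be such that $\rho:=\rho_j<1$. For any single-stage scheme, and any estimators $\widehat P_n$ based on its first $n$ draws, put*
$$e_n=\sup_g\mathbb E\|q_n-q^\star\|_{\rm TV},\qquad v_n=\sup_g\mathbb E(\widehat P_n-P_F)^2,$$
*where the suprema are over $g\in\mathcal G_j$ with $P_F\ge1/L$. Suppose that $e_n\le An^{-\gamma}$ for all large $n$, where $A>0$ and $0\le\gamma\le\rho$. Then, for all large $n$,*
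$$e_n\ge c_A\,n^{-(1-\gamma)\rho/(1-\rho)},\qquad\text{and, if } j\in\{1,2\},\qquad v_n\ge c_A\,n^{-(1-\gamma)(1+\rho)/(1-\rho)}.$$
*The constant $c_A>0$ does not depend on the scheme.*

*Proof.* See Section A.6. ∎

Taking $\gamma=\rho_j$ shows that no scheme has $e_n=o(n^{-\rho_j})$. Hence KDE-AIS with the local GP, tuned as above and with $\eta_n\le n^{-\rho_j}$, is minimax optimal. On $\mathcal G_1$ and $\mathcal G_2$, the variance in Theorem 1(c) is also optimal among schemes with the optimal proposal rate. If $\rho_j\ge1$, Theorem 1 and Proposition 1 show that the supremum of the exponents attainable by (2) is exactly one.

The three exponents have a geometric explanation. Draws from $q^\star$ resolve $g$ near every point that is close to a sizable ball inside $F$. They do not resolve a thin ridge on which $g$ stays just below $t$. The level set condition permits such ridges along a face of the cube and, with a quadratic profile, along interior sets of codimension two.

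Finally, accepting a slower proposal rate buys a better estimator.

**Theorem 3 (Optimal trade-off).** *Under Assumptions 1 and 2, let $g\in\mathcal G_1$ and $0\le\gamma\le\rho_1$, and run (3) with either surrogate. Then $\widehat P_n^{\rm MF}$ is unbiased and, for $n\ge1$,*
$$\mathbb E\|q_n-q^\star\|_{\rm TV}\le\frac C{P_F}\,n^{-\gamma},\qquad \operatorname{Var}\widehat P_n^{\rm MF}\le C\,n^{-(1-\gamma)\left(1+\frac{2s}{d-1}\right)}.$$

*Proof.* See Section A.7. ∎

Because $(1+\rho_1)/(1-\rho_1)=1+2s/(d-1)$, the local GP matches Theorem 2 for every $\gamma\in[0,\rho_1]$. When $\gamma=0$, the hypothesis of Theorem 2 holds for every algorithm. The minimax root mean squared error over $\mathcal G_1$, among all randomized adaptive algorithms, is therefore of order $n^{-1/2-s/(d-1)}$.

## 5 Conclusions

With a Matérn surrogate, KDE-AIS learns the zero-variance density from its own draws and needs no exploration from the input density. Its local version does so at the best rate available to a single-stage method whenever that rate is slower than $1/n$. Exploration helps when it is directed at the failure boundary, where it exchanges proposal accuracy for estimator accuracy at the optimal rate.

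**Known limitations.** The domain is a cube, the observations are noiseless, the hyperparameters are fixed, and the pilot sample is redrawn at each iteration. The lower bounds concern Hölder classes. They certify the local GP, and we do not claim that the full GP is optimal on its smaller Hilbert ball. We count only oracle calls, so the costs of subset selection and of surrogate integrals are ignored. We report no numerical experiments.

## A Appendix

Let $\mathcal F_n=\sigma(x_1,\dots,x_n)$, and let $\bar q_n$ be the conditional density of $x_{n+1}$ given $\mathcal F_n$. Thus $\bar q_n$ is $q_n$ averaged over the pilot sample. We write $\mathbb B(z,r)$ for the open ball with center $z$ and radius $r$. Sets such as $\{|g-t|\le u\}$ are understood as subsets of $\mathcal X$.

Fix a smooth, radially nonincreasing function $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $\mathbb B(0,1/2)$, has compact support in $\mathbb B(0,1)$, and has $1/2$ as a regular value.

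### A.1 Properties of the surrogates

**Lemma 1.** *Under Assumption 2, both surrogates have the following properties for every design.*

*(i) $|g-\mu_n|\le B\sigma_n$ on $\mathcal X$, for a constant $B$.*

*(ii) $\sigma_n$ is nonincreasing in $n$, bounded by $C$, and $C$-Lipschitz.*

*(iii) Suppose that $y_1,\dots,y_D\in E_n$ lie within distance $r$ of $x$, and that $P(x)=\sum_la_lP(y_l)$ for all $P\in\mathcal P$. Then $\sigma_n(x)\le Cr^s\sum_l|a_l|$.*

*Proof.* Functions in the unit ball of $\mathcal H$ are uniformly bounded and uniformly Lipschitz, so (ii) follows from (1).

For (iii), let $S=\{y_1,\dots,y_D\}$, so that $\sigma_n(x)\le\sigma_S(x)$. Take $f$ with $\|f\|_{\mathcal H}\le1$ and $f|_S=0$, and let $P\in\mathcal P$ be its Taylor polynomial at $x$. Then $f(x)=\sum_la_l(P-f)(y_l)$ and $|(P-f)(y_l)|\le Cr^s$. Now apply (1).

For the full GP, (i) is contained in (1). For the local GP, it suffices by (1) to show the following: on any distinct points $z_1,\dots,z_k$ with $k\le n_{\rm loc}+1$, the function $g$ agrees with some $f$ satisfying $\|f\|_{\mathcal H}\le C$.

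We construct $f_0=0,f_1,\dots,f_k$ such that all derivatives of $g-f_i$ of order at most $\ell$ vanish at $z_1,\dots,z_i$. Given $f_{i-1}$, put
$$e=g-f_{i-1},\qquad r=\min\{1,\ \|z_i-z_1\|,\dots,\|z_i-z_{i-1}\|\}.$$
For every multi-index $\nu$ with $|\nu|\le\ell$, we have $|\partial^\nu e(z_i)|\le C\|e\|_{C^s}r^{s-|\nu|}$. This is immediate if $r=1$, and otherwise follows by Taylor expansion at the nearest earlier point. With $\psi_\nu(y)=y^\nu\psi(y)/\nu!$, set
$$f_i=f_{i-1}+\sum_{|\nu|\le\ell}\partial^\nu e(z_i)\,r^{|\nu|}\,\psi_\nu\Big(\frac{\cdot-z_i}{r}\Big).$$
The correction vanishes near the earlier points and has the required derivatives at $z_i$. Since $r\le1$, Fourier scaling gives $\|\psi_\nu((\cdot-z_i)/r)\|_{\mathcal H}\le Cr^{-s}$. Hence $\|f_i\|_{\mathcal H}\le C(L+\|f_{i-1}\|_{\mathcal H})$. There are at most $n_{\rm loc}+1$ steps, so $\|f_k\|_{\mathcal H}\le C$. ∎

For integers $\lambda\ge0$, define the *uncertain sets*
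$$U_n(\lambda)=\{x\in\mathcal X:|g(x)-t|<\lambda\sigma_n(x)\}.$$
They decrease with $n$. By Lemma 1(i),
$$\begin{aligned}
\pi_n&\ge\Phi(-B)&&\text{on }F,\\
\min(\pi_n,1-\pi_n)&\ge\Phi(-\lambda-B)&&\text{on }U_n(\lambda),\\
|\pi_n-\mathbf 1_F|&\le\Phi(B-\lambda)&&\text{on }\mathcal X\setminus U_n(\lambda).
\end{aligned}\tag{5}$$
Put
$$b_\lambda=\Phi(B+1-\lambda)^\alpha,\qquad c_\lambda=\Phi(-\lambda-1-B)^\alpha,\qquad W_n=\sum_{\lambda\ge1}b_\lambda\operatorname{vol}U_n(\lambda).$$
Every point of $\mathcal X\setminus E_n$ lies in $U_n(\lambda)\setminus U_n(\lambda-1)$ for some $\lambda\ge1$. Therefore
$$R_n\le p_+W_n,\qquad 0<W_{n+1}\le W_n\le C.\tag{6}$$

### A.2 A sampling lemma

Say that $x$ is *spanned* by $y_1,\dots,y_D$ if there are $a_l\in[-1,1]$ such that $P(x)=\sum_la_lP(y_l)$ for all $P\in\mathcal P$. The next lemma makes no assumption on the shape of the sets involved. This is what allows us to treat thin ridges.

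**Lemma 2.** *Let $x_1,\dots,x_T$ be random points, and let $A_0\supset\dots\supset A_T$ be subsets of $\mathcal X$, with $A_i$ measurably determined by $x_1,\dots,x_i$. Suppose that the conditional density of $x_{i+1}$ given $x_1,\dots,x_i$ is at least $\kappa>0$ on $A_i$, for $i<T$. Suppose also that, for every $i$, no point of $A_i$ is spanned by $D$ points of $\{x_1,\dots,x_i\}\cap A_0$. Then*
$$\mathbb E\big[\operatorname{vol}(A_T)^2\big]\le C(\kappa T)^{-2},$$
*where $C$ depends only on $D$.*

*Proof.* Put $\theta=\frac12(D+1)^{-2}$ and $C_1=8(D+1)$. We first show that, for $M\ge1$ and $i+M\le T$,
$$\mathbb E\big[\operatorname{vol}(A_{i+M})^2\mid x_1,\dots,x_i\big]\le(1-\theta)\operatorname{vol}(A_i)^2+\Big(\frac{C_1}{\kappa M}\Big)^2.\tag{7}$$
Condition on $x_1,\dots,x_i$ and write $v=\operatorname{vol}A_i$, so that $\kappa v\le1$. If $\kappa vM<C_1$, then (7) follows from $A_{i+M}\subset A_i$. Assume that $\kappa vM\ge C_1$.

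**Step 1 (Coupling).** Realize the next $M$ steps as follows. Take mutually independent $\xi_k\sim\mathrm{Bernoulli}(\kappa v)$ and $Y_k$ uniform on $A_i$. If $\xi_k=1$ and $Y_k\in A_{k-1}$, set $x_k=Y_k$. This accounts for the part $\kappa\mathbf 1_{A_{k-1}}$ of the conditional density of $x_k$. Otherwise, draw $x_k$ from the normalized remainder of that density, using independent randomness.

By Chebyshev's inequality, with probability at least $1/2$ there are at least $D+1$ indices $k\in(i,i+M]$ with $\xi_k=1$. Condition on such a sequence $\xi$, and let $k_1<\dots<k_{D+1}$ be the first of these indices. The points $Y_{k_l}$ are independent and uniform on $A_i$, and $Y_{k_l}$ is independent of $A_{k_l-1}$.

**Step 2 (Symmetry).** Any $D+1$ evaluation functionals on $\mathcal P$ are linearly dependent. Dividing a dependence by its largest coefficient shows that one of the points is spanned by the others. By symmetry, $Y_{k_{D+1}}$ is spanned by $Y_{k_1},\dots,Y_{k_D}$ with probability at least $1/(D+1)$.

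On that event, some $Y_{k_l}$ lies outside $A_{k_l-1}$. Otherwise the first $D$ of them would be sampled points that span a point of $A_{k_{D+1}-1}$. A union bound gives
$$\frac1{D+1}\le\sum_{l=1}^{D+1}\mathbb E\Big[1-\frac{\operatorname{vol}A_{k_l-1}}v\,\Big|\,\xi\Big]\le(D+1)\,\mathbb E\Big[1-\frac{\operatorname{vol}A_{i+M}}v\,\Big|\,\xi\Big].$$
Averaging over $\xi$ yields $\mathbb E\operatorname{vol}A_{i+M}\le(1-\theta)v$. Since $\operatorname{vol}A_{i+M}\le v$, this proves (7).

**Step 3 (Iteration).** Let $y_n=\kappa^2n^2\,\mathbb E[\operatorname{vol}(A_n)^2]$. For $n<4/\theta$ we have $y_n\le(4/\theta)^2$, because $\kappa\operatorname{vol}A_0\le1$. For larger $n$, apply (7) with $M=\lfloor\theta n/4\rfloor\ge\theta n/8$ and $i=n-M$. This gives
$$y_n\le\frac{1-\theta}{(1-\theta/4)^2}\,y_{n-M}+\Big(\frac{8C_1}\theta\Big)^2\le\Big(1-\frac\theta2\Big)y_{n-M}+\Big(\frac{8C_1}\theta\Big)^2.$$
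By induction, $y_n\le C$. ∎

### A.3 Decay of the uncertain sets

Fix $j$ and $g\in\mathcal G_j$. If $j\in\{2,\infty\}$, call $x\in\mathcal X$ *$r$-accessible* when $\mathbb B(z,r)\subset F$ for some $z$ with $\|z-x\|\le2r$. If $j=1$, no point is called accessible.

**Lemma 3.** *Let $\Lambda\ge1$ and $r\in\{1/2,1/4,\dots\}$. At most $C\Lambda^Cr^{\min(j,s)-d}$ dyadic subcubes of $\mathcal X$ of side $r$ contain a point $x$ that satisfies $|g(x)-t|\le\Lambda r^s$ and is not $r$-accessible.*

*Proof.* Every such cube lies in $\{|g-t|\le C\Lambda r\}$. The level set condition bounds their number by $C\Lambda r^{1-d}$, which settles $j=1$.

Let $j\in\{2,\infty\}$ and $s'=\min(s,2)$. If some such $x$ lies within $3r$ of $\partial\mathcal X$, then $1/L\le C\Lambda r$. In that case $r^{-1}\le C\Lambda$, and the trivial count $r^{-d}$ proves the claim. So assume that every such $x$ is farther than $3r$ from $\partial\mathcal X$.

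If $\nabla g(x)\ne0$, put $z=x+2r\nabla g(x)/\|\nabla g(x)\|$. For $y\in\mathbb B(z,r)\subset\mathcal X$, Taylor's theorem gives
$$g(y)-t\ge r\|\nabla g(x)\|-\Lambda r^s-Cr^{s'}.$$
Since $x$ is not accessible, we must have $\|\nabla g(x)\|\le C\Lambda r^{s'-1}$. By Taylor's theorem again, the cube containing $x$ lies in $\{|g-t|\le C\Lambda r^{s'}\}$. There are at most $C\Lambda r^{s'-d}$ such cubes, which settles $j=2$.

For $j=\infty$, the existence of such an $x$ forces $1/L\le|g(x)-t|+\|\nabla g(x)\|\le C\Lambda r^{s'-1}$. Thus $r^{-1}\le C\Lambda^{1/(s'-1)}$, and the trivial count again suffices. ∎

**Proposition 2.** *Let Assumptions 1 and 2 hold, let $g\in\mathcal G_j$, and let $0<\rho\le\rho_j$ with $\rho<1$. Let $n_0<n$, $T=n-n_0$ and $h\in[0,1]$, and let $\kappa>0$ be $\mathcal F_{n_0}$-measurable. Suppose that*
$$\bar q_i(x)\ge\kappa\inf\{w_i(y):y\in\mathcal X,\ \|y-x\|\le h\}\qquad(x\in\mathcal X,\ n_0\le i<n),\tag{8}$$
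*where $w_i=\pi_i^\alpha$. If $j=1$, the choice $w_i=\min(\pi_i,1-\pi_i)^\alpha$ is also allowed. Then*
$$\mathbb E[W_n^2\mid\mathcal F_{n_0}]^{1/2}\le C\big((\kappa T)^{-\rho}+h\big).$$

*Proof.* Condition on $\mathcal F_{n_0}$, and write $\|\cdot\|_2$ for the resulting $L^2$ norm of a random variable. Fix $\lambda\ge1$. The constants below do not depend on $\lambda$.

**Step 1 (Shells).** Let $K\ge\max(1,\sup\sigma_0)$ be a constant that is large enough for the two uses of Lemma 1(iii) below. For $r\in\{1/2,1/4,\dots\}$, put
$$J_r=\{K\lambda r^s<|g-t|\le K\lambda(2r)^s\}.$$
These shells cover $U_n(\lambda)\setminus\{g=t\}$. Define $r_*$ by
$$r_*^s=(\kappa c_\lambda T)^{-\rho}+C_0\lambda h,$$
where $C_0\ge2$ is a large constant. By the level set condition, $\{g=t\}$ and the shells with $r<r_*$ have total volume at most $C\lambda r_*^s$.

Now let $r\ge r_*$ and $x\in J_r\cap U_i(\lambda)$. Then $\sigma_i(x)>Kr^s$. For $y\in\mathcal X$ with $\|y-x\|\le h$, the Lipschitz bounds on $g$ and $\sigma_i$ give
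$$(\lambda+1)\sigma_i(y)-|g(y)-t|>\sigma_i(x)-C\lambda h>0,$$
provided $C_0$ is large enough. Thus $y\in U_i(\lambda+1)$. By (5) and (8),
$$\bar q_i\ge\kappa c_\lambda\quad\text{on }J_r\cap U_i(\lambda),\qquad n_0\le i<n.\tag{9}$$

**Step 2 (Points that are not accessible).** Let $Q$ be any dyadic cube of side $r\ge r_*$, and put $A_i=Q\cap J_r\cap U_{n_0+i}(\lambda)$. If a point $x\in Q$ is spanned by points of $E_{n_0+i}\cap Q$, then Lemma 1(iii) gives $\sigma_{n_0+i}(x)\le Kr^s$, so $x\notin A_i$. Lemma 2 and (9) therefore yield
$$\big\|\operatorname{vol}(Q\cap J_r\cap U_n(\lambda))\big\|_2\le\frac C{\kappa c_\lambda T}.\tag{10}$$

Apply Lemma 3 with $\Lambda=2^sK\lambda$. By (4) and $\rho\le\rho_j$, we have $r^{\min(j,s)-d}\le r^{s-s/\rho}$. Hence the volume of the points of $J_r\cap U_n(\lambda)$ that are not $r$-accessible has $L^2$ norm at most
$$\frac{C\lambda^Cr^{s-s/\rho}}{\kappa c_\lambda T}.\tag{11}$$

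**Step 3 (Accessible points).** This step is needed only for $j>1$. Fix balls $O_1,\dots,O_D\subset\mathbb B(0,1/2)$ such that every choice of one point from each ball is unisolvent for $\mathcal P$, with Lagrange polynomials bounded by $C$ on $\mathbb B(0,3)$. By continuity, sufficiently small balls around a unisolvent set have this property.

Let $x\in J_r$ be $r$-accessible, with $\mathbb B(z,r)\subset F$. Since $r\ge r^s\ge r_*^s\ge2h$, (5) and (8) give $\bar q_i\ge c\kappa$ on $\mathbb B(z,r/2)$. So each ball $z+rO_l$ is missed by all $T$ draws with probability at most $\exp(-c\kappa Tr^d)$. If all $D$ balls are hit, then Lemma 1(iii) gives $\sigma_n(x)\le Kr^s$, so $x\notin U_n(\lambda)$.

By Minkowski's integral inequality, the volume of the accessible points of $J_r\cap U_n(\lambda)$ has $L^2$ norm at most
$$C\operatorname{vol}(J_r)\,e^{-c\kappa Tr^d}\le\frac{C\lambda r^{s-d}}{\kappa T}.$$
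Since $d\le s/\rho$, this is also bounded by (11).

**Step 4 (Summation).** The exponent $s-s/\rho$ is negative. The sum of $r^{s-s/\rho}$ over dyadic $r\ge r_*$ is therefore at most $Cr_*^{s-s/\rho}\le C(\kappa c_\lambda T)^{1-\rho}$. Together with Step 1, this gives
$$\|\operatorname{vol}U_n(\lambda)\|_2\le C\lambda^C(\kappa c_\lambda T)^{-\rho}+C\lambda^2h.$$
Both $\log b_\lambda$ and $\log c_\lambda$ are asymptotic to $-\alpha\lambda^2/2$. Since $\rho<1$, the series $\sum_\lambda\lambda^Cb_\lambda c_\lambda^{-\rho}$ converges. Multiplying by $b_\lambda$ and summing over $\lambda$ completes the proof. ∎

### A.4 Proof of Theorem 1

Write $f^\star=p\mathbf 1_F$ and $f_n=p\pi_n^\alpha$, both extended by zero outside $\mathcal X$. Since $|\pi_n^\alpha-\mathbf 1_F|\le|\pi_n-\mathbf 1_F|^\alpha$, we have $\|f_n-f^\star\|_{L^1}\le R_n$. For the KDE, put
$$\widehat f_n=\frac1{m_n}\sum_l\pi_n(u_l)^\alpha\varphi_{h_n}(\cdot-u_l).$$
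Then $\widehat q_n=\widehat f_n/\int\widehat f_n$ and $\mathbb E[\widehat f_n\mid\mathcal F_n]=f_n*\varphi_{h_n}$.

**Step 1 (Surrogate error).** Since $\int\widehat f_n\le1$ and $\eta_n\le1/2$,
$$\bar q_n\ge\tfrac12\,f_n*\varphi_{h_n}.\tag{12}$$
For direct sampling, $\bar q_n\ge\frac12f_n$. For $x\in\mathcal X$ and $0<h\le1$, the density $\varphi_h(x-\cdot)$ gives mass at least $c$ to $\mathcal X\cap\mathbb B(x,h)$. Thus (8) holds with $n_0=\lfloor n/2\rfloor$, $h=h_{n_0}$ and $\kappa=c$. Proposition 2 and (6) give the first claim of (b).

**Step 2 (Total variation).** For any nonnegative $f$ with positive integral, the triangle inequality gives
$$\Big\|\frac f{\int f}-q^\star\Big\|_{\rm TV}\le\frac{\|f-f^\star\|_{L^1}}{P_F}.\tag{13}$$

The conditional variance of $\widehat f_n(x)$ is at most $C(m_nh_n^d)^{-1}\widetilde p(x)$, where $\widetilde p=p*\varphi_{h_n/\sqrt2}$. The density $\widetilde p$ has a moment of order $d+1$ that is bounded uniformly in $h_n\le1$. By Cauchy–Schwarz,
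$$\Big(\int\sqrt{\widetilde p}\Big)^2\le\int(1+\|x\|)^{d+1}\widetilde p(x)\,dx\int(1+\|x\|)^{-d-1}dx\le C.$$
Hence $\mathbb E\|\widehat f_n-f_n*\varphi_{h_n}\|_{L^1}\le C(m_nh_n^d)^{-1/2}$. Convolution with $\varphi_{h_n}$ is a contraction on $L^1$, so
$$\mathbb E\|q_n-q^\star\|_{\rm TV}\le\eta_n+\frac1{P_F}\Big(\mathbb ER_n+\|f^\star*\varphi_{h_n}-f^\star\|_{L^1}+C(m_nh_n^d)^{-1/2}\Big).\tag{14}$$
For direct sampling, the last two terms are absent.

Now let $g\in\mathcal G_1$, and suppose that exactly one of $x$ and $x-y$ lies in $F$. Then either exactly one of them lies in $\mathcal X$, or both do and $|g(x)-t|\le C\|y\|$. The set of such $x$ has volume at most $C\|y\|$. If $p$ is $\beta$-Hölder, it follows that $\|f^\star(\cdot-y)-f^\star\|_{L^1}\le C(\|y\|+\|y\|^\beta)$. Integrating against $\varphi_{h_n}$ bounds the smoothing term in (14) by $Ch_n^\beta$. This proves (b).

**Step 3 (Consistency).** Under the hypotheses of (a), fix $\lambda$ and a dyadic $r$. The derivation of (9) and (10) uses only (8) and $r^s\ge C_0\lambda h$. It does not use the level set condition. Since $h_n\to0$, (10) holds for all large $n$, with $T\ge n/2$.

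Summing (10) over all $r^{-d}$ cubes gives $\mathbb E\operatorname{vol}(J_r\cap U_n(\lambda))\to0$. The shells are disjoint and $\{g=t\}$ is null. Dominated convergence, first in $r$ and then in $\lambda$, gives $\mathbb EW_n\to0$. Since $W_n$ is nonincreasing, $W_n\to0$ almost surely, and so does $R_n$. Finally, $f^\star*\varphi_h\to f^\star$ in $L^1$ as $h\to0$, so (14) proves (a).

**Step 4 (Variance).** With direct sampling, $\int f_n\le P_F+R_n$. Since $\pi_n\ge\Phi(-B)$ on $F$,
$$\int_F\frac p{\pi_n^\alpha}=P_F+\int_Fp\,\frac{1-\pi_n^\alpha}{\pi_n^\alpha}\le P_F+CR_n.$$
Using $q_n\ge(1-\eta_n)q_n^\dagger$ and $(1-\eta_n)^{-1}\le1+2\eta_n$, we obtain
$$1+\chi^2(q^\star\|q_n)\le(1+2\eta_n)\Big(1+\frac{R_n}{P_F}\Big)\Big(1+\frac{CR_n}{P_F}\Big).$$
Step 1 now gives the $\chi^2$ bound. The variance bound follows from
$$\operatorname{Var}\widehat P_n^{\rm IS}=|\mathcal I_n|^{-2}\sum_{i\in\mathcal I_n}P_F^2\,\mathbb E\chi^2(q^\star\|q_i).\qquad∎$$

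### A.5 Proof of Proposition 1

The first claim follows from $q_n(\mathcal X\setminus F)\ge\eta_n(1-P_F)$.

For the second, take a ball $O\subset\mathcal X$ on which $g<t$, and suppose that the series converges. Since $q^\star(O)=0$, we have $\sum_n\mathbb E\,\bar q_n(O)<\infty$. Hence, almost surely, $\sum_n\bar q_n(O)<\infty$ and only finitely many design points fall in $O$.

On this event, some ball inside $O$ contains no design point. Inserting a bump supported in that ball into (1) shows that $\sigma_n$ is bounded below, uniformly in $n$, on a smaller ball $O'$. Thus $O'\subset U_n(\lambda)$ for some $\lambda$ and all $n$. By (5) and (12), or its direct sampling analogue, $\inf_n\bar q_n(O)>0$. This is a contradiction. ∎

### A.6 Proof of Theorem 2

For small $r>0$, we choose centers $z_1,\dots,z_N\in\mathcal X$ at mutual distances at least $2r$. Put
$$\mathbb B_k=\mathbb B(z_k,r)\cap\mathcal X,\qquad \Psi_\omega(x)=\sum_k\omega_k\,\psi\Big(\frac{x-z_k}r\Big),\qquad\omega\in\{0,1\}^N.$$
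The supports are disjoint, so $\|r^s\Psi_\omega\|_{C^s}\le C$.

We will construct limit states $g_\omega$, with failure sets $F_\omega$, that have the following properties.

- **(P1)** Each $g_\omega$ lies in $\mathcal G_j$ and has $P_F\ge1/L$. On $\mathcal X$, the bit $\omega_k$ affects $g_\omega$ only in $\mathbb B_k$.
- **(P2)** $F_\omega=F_0\cup\bigcup_{k:\omega_k=1}I_k$, where $I_k\subset\mathbb B_k\setminus F_0$ and $\operatorname{vol}I_k\ge cr^s/N$.
- **(P3)** $\operatorname{vol}(F_\omega\cap\mathbb B_k)\le Cr^{s/\rho}$.
- **(P4)** $N\ge cr^{s-s/\rho}$. If $j\in\{1,2\}$, also $N\le Cr^{s-s/\rho}$.

The formulas below are extended to $\mathbb R^d$ by multiplying by a fixed smooth cutoff that equals $1$ near $\mathcal X$. Their $C^s$ norms are then bounded uniformly in $r$ and $\omega$.

**Step 1 (Construction for $j=\infty$).** Let $o$ be the center of $\mathcal X$. Place $N\asymp r^{1-d}$ centers on the sphere $\|x-o\|=1/4$, and set
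$$g_\omega=t+\tfrac1{16}-\|x-o\|^2+r^s\Psi_\omega.$$
Where $\|x-o\|\le1/8$, we have $g_\omega-t\ge3/64$. Elsewhere, the radial derivative is at most $-1/4+Cr^{s-1}\le-1/8$. On $\partial\mathcal X$, we have $g_\omega-t\le-3/16$. Integration in polar coordinates gives the level set condition, and (P1) follows.

The set $I_k$ contains $\{x\in\mathbb B(z_k,r/2):0\le\|x-o\|^2-1/16<r^s\}$, which has volume at least $cr^{d-1+s}$. This gives (P2). Since $s/\rho=d$ and $s>1$, (P3) and (P4) also hold.

**Step 2 (Construction for $j\in\{1,2\}$).** Let $O$ be the ball of radius $1/16$ centered at $(7/8,\dots,7/8)$. Fix a smooth function $\zeta$ that equals $1$ outside $O$, is negative at the center of $O$, and has $0$ as a regular value. Set
$$g_\omega=t+\zeta f_\omega,\qquad f_\omega=r^s(2\Psi_\omega-1)-V.$$
In this step, $x^{(l)}$ denotes the $l$th coordinate of $x$. The function $V$ and the centers are chosen as follows.

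*Case A: $j=1$.* Take $V=x^{(1)}$, with $N\asymp r^{1-d}$ centers on the face $x^{(1)}=0$.

*Case B: $j=2$ and $s>2$.* Here $d\ge3$, because $\rho<1$. Take
$$V=y+\sum_{l\ge3}\big(|x^{(l)}-\tfrac12|-\tfrac14\big)_+^s,\qquad y=(x^{(1)}-\tfrac12)^2+(x^{(2)}-\tfrac12)^2.$$
Place $N\asymp r^{2-d}$ centers on $\{y=0\}$, with all coordinates within $1/8$ of $1/2$.

*Case C: $j=2$ and $s<2$.* Take $V=\sum_l(|x^{(l)}-\frac12|-r^{s/d})_+^s$. Place $N\asymp r^{s-d}$ centers so that the balls $\mathbb B_k$ lie in the cube $\{V=0\}$.

In each case (P4) follows from (4). For small $r$, the balls $\mathbb B_k$ avoid $O$, and $V\ge c$ on $O$. Hence $F_0=\{\zeta<0\}$, which has fixed positive probability, and
$$\mathcal X\cap\mathbb B(z_k,r/2)\cap\{V<r^s\}\subset I_k\subset\mathbb B_k\cap\{V<r^s\}.$$
The volume of $I_k$ is therefore of order $r^{d-1+s}$, $r^{d-2+s}$ and $r^d$ in Cases A, B and C, respectively. In each case this equals $r^{s/\rho}\asymp r^s/N$, which proves (P2) and (P3). In Cases B and C, we also have $|g_\omega-t|\ge c$ on $\partial\mathcal X$.

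It remains to check the level set condition, for which we may take $u\le1$. On $O$, it follows from $|g_\omega-t|\ge c|\zeta|$. Outside $O$, we have $g_\omega-t=f_\omega$, and we bound $\operatorname{vol}\{|f_\omega|\le u\}$ case by case.

In Case A, $f_\omega$ decreases in $x^{(1)}\ge0$ with slope at most $-1$. The volume is at most $2u$.

In Case B, with the last $d-2$ coordinates fixed, $f_\omega$ is a function of $y$ that decreases with slope at most $-1$. The volume is at most $2\pi u$.

In Case C with $u<r^s$, the set lies in the balls with $\omega_k=1$, where $f_\omega=r^s(2\psi((x-z_k)/r)-1)$. Since $1/2$ is a regular value of $\psi$, the volume is at most $CNr^du/r^s\le Cu$. If instead $u\ge r^s$, the set lies in $\{V\le2u\}$. Its volume is then at most $C(r^s+u^{d/s})\le Cu$, because $s<2\le d$.

This establishes (P1) for sufficiently large $L$.

**Step 3 (Many balls are never sampled).** Given $n$ and a constant $M\ge1$, choose $r$ by
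$$r^{s-s/\rho}=Mn^{1-\gamma}.$$
Then $r\to0$ as $n\to\infty$. Since $\gamma\le\rho$,
$$r^{s/\rho}=(Mn^{1-\gamma})^{-1/(1-\rho)}\le\frac1{Mn}.$$
For every $\omega$, (P1) and (P3) show that $x_{i+1}$ falls in $\bigcup_k\mathbb B_k$ with probability at most $CNr^{s/\rho}+e_i$. For large $n$, the expected number of balls hit by $x_1,\dots,x_n$ is thus at most
$$\frac{CN}M+\frac{2A}{1-\gamma}\,n^{1-\gamma}\le\frac{C(1+A)}M\,N,$$
where we used (P4). Choose $M$ so that this is at most $N/2$.

**Step 4 (Assouad's argument).** Give $\omega$ the uniform distribution. Condition on the observations up to time $n$ and on all the randomness used by the scheme, including that used to generate its draws. This determines $q_n$ and $\widehat P_n$. By (P1), the bits of the balls that have not been hit remain independent and uniform. By Step 3, the expected number of these balls is at least $N/2$.

For such a ball, $q^\star(I_k)=0$ if $\omega_k=0$, while $q^\star(I_k)\ge\int_{I_k}p\ge cr^s/N$ if $\omega_k=1$. The conditional mean of $|q_n(I_k)-q^\star(I_k)|$ is therefore at least $cr^s/N$. Summing over the disjoint sets $I_k$ gives
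$$e_n\ge cr^s=c\,(Mn^{1-\gamma})^{-\rho/(1-\rho)}.$$

Similarly, $P_F=\int_{F_0}p+\sum_k\omega_k\int_{I_k}p$. Each ball that has not been hit contributes at least $c(r^s/N)^2$ to the conditional variance of $P_F$. For $j\in\{1,2\}$, (P4) then gives
$$v_n\ge\frac{cr^{2s}}N\ge cr^{s+s/\rho}=c\,(Mn^{1-\gamma})^{-(1+\rho)/(1-\rho)}.\qquad∎$$

### A.7 Proof of Theorem 3

Put $\rho=\rho_1$ and
$$\tau=\frac{(1-\gamma)\rho}{1-\rho}=\frac{(1-\gamma)s}{d-1}.$$

**Step 1 (A recursion for $W_n$).** By (6), the normalizing constant of $q_i^\partial$ is at most $R_i\le p_+W_i$. Hence
$$q_i\ge\frac{c\,\eta_i}{W_i}\,p\,\min(\pi_i,1-\pi_i)^\alpha.\tag{15}$$
Both $\eta_i$ and $W_i$ are nonincreasing. So Proposition 2 applies with $j=1$, $n_0=\lfloor n/2\rfloor$, $h=0$ and $\kappa=c\eta_n/W_{n_0}$. Taking expectations and using Jensen's inequality,
$$\mathbb EW_n^2\le C(n+1)^{-2\rho(1-\gamma)}\big(\mathbb EW_{\lfloor n/2\rfloor}^2\big)^\rho.$$

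Let $y_n=(n+1)^{2\tau}\,\mathbb EW_n^2$. Since $\rho(\tau+1-\gamma)=\tau$, the recursion becomes $y_n\le Cy_{\lfloor n/2\rfloor}^\rho$. As $\rho<1$ and $y_0\le C$, induction shows that $y_n$ is bounded. That is,
$$\mathbb EW_n^2\le C(n+1)^{-2\tau}.\tag{16}$$

**Step 2 (Proposal error).** The condition $\gamma\le\rho$ is equivalent to $\tau\ge\gamma$. By (6), (13) and (16),
$$\mathbb E\|q_n-q^\star\|_{\rm TV}\le\eta_n+\frac{\mathbb ER_n}{P_F}\le\frac C{P_F}\,n^{-\gamma}.$$

**Step 3 (Variance).** At a point of $F\triangle\widehat F_i$, we have $g\ne\mu_i$ and $|g-t|\le|g-\mu_i|\le B\sigma_i$. Thus $F\triangle\widehat F_i\subset U_i(\lambda_0)$, where $\lambda_0=\lfloor B\rfloor+1$. This set has volume at most $CW_i$. On it, (5) and (15) give $p/q_i\le CW_i/\eta_i$.

The conditional variance of the $i$th term of $\widehat P_n^{\rm MF}$ is therefore at most
$$\int_{F\triangle\widehat F_i}\frac{p^2}{q_i}\le\frac{CW_i^2}{\eta_i}.$$
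The terms have conditional mean $P_F$ and are uncorrelated. By (16),
$$\operatorname{Var}\widehat P_n^{\rm MF}\le Cn^{-1+\gamma-2\tau}=Cn^{-(1-\gamma)\left(1+\frac{2s}{d-1}\right)}.\qquad∎$$
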